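# A short proof of the polyhedral approximation theorem for the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $0<\epsilon<\frac12$, the second-order cone in $\mathbb{R}^{n+1}$ is approximated with accuracy $\epsilon$ by a projection of a polyhedron with $\mathcal{O}(n\log\frac1\epsilon)$ variables and inequalities. Ben-Tal and Nemirovski discovered this fact, and Glineur proved it with explicit constants for every $n$.

We give a short, self-contained proof of Glineur's theorem. It consists of two telescoping sums and a count, and it needs neither trigonometry nor an optimization of parameters. The constants come out slightly smaller, and all coefficients of the polyhedron are dyadic rationals.

**Keywords.** second-order cone, polyhedral approximation, linear optimization, extended formulation.

## 1 Introduction

A conic optimization problem asks for the minimum of a linear function over an affine section of a convex cone. When the cone is a projection of a polyhedron, this is a linear optimization problem with some auxiliary variables. One would therefore like to know which cones are close to projections of small polyhedra. We consider the cone that models bounds on the Euclidean norm $\|\cdot\|$.

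**Definition 1.1.** *For $n\ge1$, the second-order cone is $\mathbb{L}^n=\{(r,x)\in\mathbb{R}\times\mathbb{R}^n \mid \|x\|\le r\}$. An $\epsilon$-approximation of $\mathbb{L}^n$ is a subset of $\mathbb{R}^{n+1}$ that contains $\mathbb{L}^n$ and whose points all satisfy $\|x\|\le(1+\epsilon)r$.*

Let $0<\epsilon<\frac12$. Ben-Tal and Nemirovski [BTN01] obtained an $\epsilon$-approximation of $\mathbb{L}^n$ by projecting a polyhedron of size $\mathcal{O}(n\log\frac1\epsilon)$. Glineur [Gli00, Theorem 2.4] refined their construction. Writing $\log$ for the natural logarithm and
$$\lambda=-\log_4\log(1+\epsilon),$$
his theorem states that, for every $n$, it suffices to use
$$2+(n-1)\lceil 5.3+\lambda\rceil \text{ variables}\quad\text{and}\quad 2+2(n-1)\lceil 4.3+\lambda\rceil \text{ inequalities.}\tag{1.1}$$

Both proofs break $\mathbb{L}^n$, stage by stage, into copies of $\mathbb{L}^2$. They approximate each copy by plane rotations and reflections, and then control a product of cosines by choosing an accuracy for each stage. The planar step has since been explained and generalized in [KP11, FRT12], and Kocuk [Koc21] made it rational by drawing the rotations from Pythagorean triples.

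In this article we prove (1.1) with a different polyhedron, whose analysis rests on completing a square. Section 2 gives the construction and the whole proof, and then compares them with earlier work. Section 3 contains some final remarks. No cited result is used in the proof.

## 2 Approximating the second-order cone

### 2.1 Principle

The construction has two ingredients.

a. **Completing the square.** We read the constraint $a^2+b^2\le r^2$ as $a^2\le u(r-b)$, where $u=r+b$. The identity
$$t^2=u\Big(t-\frac u4\Big)+\frac14(2t-u)^2\tag{2.1}$$
turns a square into $u$ times a linear term, plus a quarter of a new square. After a few repetitions the remaining square is negligible, and cancelling $u$ leaves a linear constraint. This is a homogeneous form of Yarotsky's sawtooth approximation of $t^2$ [Yar17].

b. **Numbering the cones.** As in [BTN01], we place $n-1$ copies of $\mathbb{L}^2$ on a binary tree. We number the nodes as in a binary heap and allow node $j$ an error proportional to $j/n$. Indices at least halve at each step towards the root, so these errors add up geometrically. The extra cost of node $j$ is about $\log_4(n/j)$, which is less than one on average.

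### 2.2 Decomposition

Write $y_1$ for $r$, introduce variables $y_2,\dots,y_{2n-1}$, and consider the constraints
$$|x_i|\le y_{n-1+i}\quad(1\le i\le n),\qquad (y_j,y_{2j},y_{2j+1})\in\mathbb{L}^2\quad(1\le j<n).\tag{2.2}$$
They follow a tree with root $1$ and leaves $n,\dots,2n-1$, in which node $j<n$ has children $2j$ and $2j+1$. Coordinate $x_i$ is attached to leaf $n-1+i$.

Every $(r,x)\in\mathbb{L}^n$ extends to a solution of (2.2) with $y\ge0$: for $j\ge2$, let $y_j$ be the norm of the vector of coordinates attached to the subtree rooted at $j$.

### 2.3 An approximation of $\mathbb{L}^2$

For an integer $k\ge0$, let $\mathcal{S}_k(r,a,b)$ denote the system
$$|2t_i-u|\le t_{i+1}\quad(0\le i\le k),\qquad \sum_{i=0}^k4^{-i}\Big(t_i-\frac u4\Big)\le r-b,\tag{2.3}$$
where $u$, $t_0$ and $t_{k+1}$ are abbreviations:
$$u=r+b,\qquad t_0=a,\qquad t_{k+1}=2r .$$
It has $k$ auxiliary variables $t_1,\dots,t_k$ and $2k+3$ linear inequalities, since each bound on an absolute value counts twice.

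**Lemma 2.1.** *Let $r,a\in\mathbb{R}$ and $b\ge0$.*

a. *If $a\ge0$ and $(r,a,b)\in\mathbb{L}^2$, then $\mathcal{S}_k(r,a,b)$ has a solution.*

b. *If $\mathcal{S}_k(r,a,b)$ has a solution, then $a^2+b^2\le(1+4^{-k})r^2$.*

*Proof.* Call $s$ the sum in (2.3). Apply (2.1) to $t=t_i$, multiply by $4^{-i}$ and add over $0\le i\le k$. For any values of $t_1,\dots,t_k$, this gives
$$a^2=us+4^{-k-1}(2t_k-u)^2-\sum_{i=0}^{k-1}4^{-i-1}\big[t_{i+1}^2-(2t_i-u)^2\big].\tag{2.4}$$

a. Here $0\le a\le u\le2r$. Choose $t_{i+1}=|2t_i-u|$ for $0\le i<k$. The map $t\mapsto|2t-u|$ sends $[0,u]$ into itself, so $|2t_k-u|\le u\le 2r$ as well. The brackets in (2.4) vanish, and therefore
$$us\le a^2\le r^2-b^2=u(r-b).$$
If $u>0$, this yields $s\le r-b$. If $u=0$, all the variables are zero and (2.3) holds trivially.

b. The constraint $|2t_k-u|\le2r$ gives $r\ge0$, hence $u\ge0$. The brackets in (2.4) are nonnegative, so
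$$a^2\le u(r-b)+4^{-k-1}(2r)^2=r^2-b^2+4^{-k}r^2.\qquad\square$$

### 2.4 An approximation of $\mathbb{L}^n$

Given $0<\epsilon\le1$, put
$$\delta=\frac{\log(1+\epsilon)}{n},\qquad k_j=\Big\lceil\log_4\frac1{j\delta}\Big\rceil=\Big\lceil\lambda+\log_4\frac nj\Big\rceil\quad(1\le j<n).$$
The integers $k_j$ are positive because $j\delta<1$. Our polyhedron $\mathcal{P}$ is obtained by replacing each cone in (2.2) by a copy of (2.3) with its own auxiliary variables:
$$|x_i|\le y_{n-1+i}\quad(1\le i\le n),\qquad \mathcal{S}_{k_j}(y_j,y_{2j},y_{2j+1})\quad(1\le j<n).\tag{2.5}$$
As before, $y_1$ stands for $r$. The system has no equalities, and its coefficients are dyadic rationals.

**Theorem 2.2.** *Let $n\ge1$ and $0<\epsilon\le1$. The projection of $\mathcal{P}$ on the variables $(r,x)$ is an $\epsilon$-approximation of $\mathbb{L}^n$. The system (2.5) has at most*
$$2+(n-1)(4.73+\lambda)\ \textit{ variables}\quad\textit{and}\quad 2+2(n-1)(4.23+\lambda)\ \textit{ inequalities.}$$

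*Proof.* The projection contains $\mathbb{L}^n$, by Section 2.2 and Lemma 2.1a.

Now take any point of $\mathcal{P}$. Every $y_j$ is nonnegative, because (2.5) bounds either $y_j$ (for $j\ge n$) or $2y_j$ (for $j<n$) from below by an absolute value. We may thus apply Lemma 2.1b. Since $1+4^{-k_j}\le1+j\delta\le e^{j\delta}$, it gives
$$y_{2j}^2+y_{2j+1}^2\le e^{j\delta}y_j^2\qquad(1\le j<n).$$
Multiplying by $e^{-2j\delta}$, we see that the numbers $z_j=e^{-j\delta}y_j^2$ satisfy $z_{2j}+z_{2j+1}\le z_j$. Add these inequalities and cancel common terms to get $z_n+\dots+z_{2n-1}\le z_1$. Hence
$$(1+\epsilon)^{-2}\|x\|^2=e^{-2n\delta}\|x\|^2\le z_n+\dots+z_{2n-1}\le z_1\le r^2 .$$
As $r\ge0$, we conclude that $\|x\|\le(1+\epsilon)r$.

It remains to count. From
$$\prod_{j=1}^{n-1}\frac nj=\prod_{j=1}^{n-1}\Big(1+\frac1j\Big)^j\le e^{n-1}$$
and $\log_4e<0.73$, we obtain
$$K:=\sum_{j=1}^{n-1}k_j\le\sum_{j=1}^{n-1}\Big(1+\lambda+\log_4\frac nj\Big)\le(n-1)(1.73+\lambda).$$
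The system has $n+(2n-1)+K=2+3(n-1)+K$ variables, including $r$ and $x$. It has $2n+\sum_j(2k_j+3)=2+5(n-1)+2K$ inequalities. Both bounds follow. $\square$

These bounds are at most those in (1.1), so Theorem 2.2 contains [Gli00, Theorem 2.4]. For $0<\epsilon<\frac12$ they are $\mathcal{O}(n\log\frac1\epsilon)$, because $\log(1+\epsilon)\ge\frac\epsilon2$ implies $\lambda\le\log_4\frac2\epsilon$.

### 2.5 Comparison with earlier work

Three ideas used above belong to Ben-Tal and Nemirovski [BTN01]: the tree of three-dimensional cones, the use of higher accuracy near its root, and the relaxation of a fold to two linear inequalities.

Folding a parabola is also known. Besides [Yar17], it appears in the logarithmic-size formulation of Bogomolov, Fiorini, Maksimenko and Pashkovich [BFMP15] for the convex hull of consecutive integer points on a parabola. Beach et al. [BHH20, BBBHH22] turned the sawtooth approximation into mixed-integer and linear relaxations of the square on a bounded interval. Their work is the closest to Lemma 2.1. Indeed, for $u=1$ and $g_i=1-t_i$, our sum $s$ becomes their lower estimate $a-\sum_{i=1}^k4^{-i}g_i-4^{-k-1}$ of $a^2$. Dong and Luo [DL18] used the link between parabola and cone in the other direction, approximating the square by rotations.

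What we add is the use of this device at the variable scale $u=r+b$, its verification by the single identity (2.4), and the choice of $k_j$ with the weighted summation of Section 2.4. Table 1 shows which parts of the earlier proof of (1.1) they replace.

Table 1: The steps of the two proofs of (1.1).

| Step | [Gli00] | This article |
|---|---|---|
| Cone $\mathbb{L}^2$ | identify a projection with a regular polygon, then homogenize | identity (2.4) |
| Arbitrary $n$ | even and odd cases, bounds on the size of each stage | children $2j$ and $2j+1$ |
| Total error | product of cosines, estimate of $\log\cos$ | add $z_{2j}+z_{2j+1}\le z_j$ |
| Accuracies | integer program, continuous approximation, rounding | error $j\delta$ at node $j$ |
| Final size | pivot out variables, use reduced systems for nonnegative inputs | count (2.5) as written |

The planar analysis in [BTN01] is itself brief, and most of our saving over that paper lies in the passage to $\mathbb{L}^n$. There it is carried out stage by stage, for powers of two and with unspecified constants. Here Lemma 2.1 bounds the relative error in the *squared* norm by $4^{-k}$, which is the form needed for the summation. Every $n$ and the explicit constants are then handled at once.

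## 3 Concluding remarks

We have derived Glineur's bounds, with slightly better constants, from one explicit system of linear inequalities. The improvement in the constants concerns the closed-form bounds only. We do not claim that $\mathcal{P}$ is smaller than the numerically optimized polyhedra of [Gli00, Section 3.1], and we have not tested it computationally.

Irrational coefficients are noted as a drawback in [Gli00, Section 2.8], and they do not occur in (2.5). One can even keep the coefficients bounded. Introduce variables $v_1,\dots,v_k$, abbreviate $v_0=r-b$ and $v_{k+1}=0$, and replace the last inequality of (2.3) by
$$v_{i+1}\le4v_i-4t_i+u\qquad(0\le i\le k).$$
Adding these with weights $4^{-i-1}$ gives back $s\le r-b$. Conversely, if $s\le r-b$, we satisfy them by taking equality for $i<k$. The projection of $\mathcal{P}$ is therefore unchanged and its size at most doubles, while every coefficient becomes an integer between $-5$ and $5$.
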